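\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\Sset}{\mathcal S}
\newcommand{\Aset}{\mathcal A}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Reg}_K}
\newcommand{\tO}{\widetilde O}
\newcommand{\tpi}{\widetilde\pi}
\newcommand{\hl}{\widehat\ell}
\newcommand{\hv}{\widehat v}
\newcommand{\hU}{\widehat U}
\newcommand{\qlo}{\underline q}
\newcommand{\qhi}{\overline q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textup{SN-PO}}

\title{A Simpler Regret Analysis of Self-Normalized Policy Optimization\\ via a Single Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

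\begin{document}
\maketitle

\begin{abstract}
We revisit regret minimization in tabular adversarial Markov decision processes when the transitions are unknown and only visited costs are observed. For $S$ states, $A$ actions, horizon $H$ and $K$ episodes, Levy, Rosenberg, Cohen and Mansour proved that their model-free algorithm \alg{} has regret $\tO(H^{7/4}\sqrt{SAK})$ with high probability. We give a short, self-contained proof of this theorem, with the same algorithm, parameters, logarithmic factors, memory and running time. Exponentiating the log-barrier potential yields one supermartingale per state, which replaces a mirror descent regret bound and three concentration arguments. The bias of self-normalization is computed from the identity $1/N=\int_0^1x^{N-1}dx$, with no coupling. The only probabilistic tools are the tower property and the inequalities of Markov and H\"older.
\end{abstract}

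\section{Introduction}\label{sec:intro}

In an adversarial Markov decision process (AMDP), a learner acts under fixed dynamics and faces a new, arbitrary cost function in each episode \citep{evendar}. Its regret is its total cost over $K$ episodes of length $H$, minus that of the best single policy. We consider $S$ states, $A$ actions, unknown dynamics, bandit feedback and an oblivious adversary.

For several years the best upper bound in this model was $\tO(HS\sqrt{AK})$ \citep{jin20}, against a lower bound of $\Omega(H\sqrt{SAK})$ \citep{jin18,domingues}. \citet{kulkarni} reached the $\sqrt S$ rate, with regret $\tO(H^{5/2}\sqrt{SAK}+H^4S^2A)$. \citet{levy} then introduced \alg{}, whose regret is $\tO(H^{7/4}\sqrt{SAK})$ for every $K$. It keeps no transition model and runs in $O(HA)$ amortized time per episode.

The leading term $\tO(H\sqrt{SAK})$ has since been attained by \citet{li}, with high probability and an additive term $\tO(H^2S^3A^2\max\{SA,H^2\})$, and by \citet{zhang}, in expectation and also up to additive terms. Both algorithms estimate the transitions and optimize over occupancy measures. Neither result implies the guarantee of \alg{}, and the original proof of that guarantee is the only one we know.

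That proof bounds the estimated regret of each state and then transfers the bound to the true regret, one error term at a time. In this work we show that the two stages can be merged. Exponentiate the change of the log-barrier potential in one update. The result is at most a \emph{linear} function of the self-normalized estimates. A high-probability bound therefore needs only the means of these estimates, and the means are given by a one-dimensional integral.

\begin{table}[t]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:main}. Letters refer to the appendices of \citet{levy}.}
\label{tab:comparison}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{0.14\textwidth}p{0.50\textwidth}p{0.29\textwidth}@{}}
\toprule
Step & \citet{levy} & This paper\\
\midrule
Local regret & Bregman regret bound, smoothed comparator, two Freedman bounds with variance estimates, and an implicit exploration tail bound (D, H, I) & one supermartingale\\
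Bias & enlarged probability space, coupling with binomial counts, frozen reference targets (F) & one integral\\
Stability & bracket for the Lagrange multiplier from second-order expansions (D) & the multiplier is a weighted average of the losses\\
Drift & KL bound and Azuma's inequality, then removal of the additive tail when $\eta\ge1/(HK)$ (E) & H\"older's inequality\\
Visit counts & the same coupling, then binomial tails (G) & direct exponential moments\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
Table~\ref{tab:comparison} sets the two proofs side by side.
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{The full theorem.} We prove the main theorem of \citet[Theorem~3.1]{levy} for their algorithm and their parameter values, including the efficient implementation (Theorem~\ref{thm:main}). None of their lemmas is assumed.
\item \textbf{One supermartingale per state.} A single inequality for one block handles optimization and concentration together (Lemma~\ref{lem:step}). It uses no variance estimate and compares directly with a deterministic policy.
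\item \textbf{Self-normalization without coupling.} The integral for $1/N$ turns a ratio into a product over episodes, whose mean is bounded factor by factor (Lemma~\ref{lem:bias}).
\end{itemize}

\paragraph{Comparison with \citet{levy}.}
The algorithm is theirs, and so is the principle that a discount can pay for a relative bias. We also keep, and reprove, their regret decomposition, their use of nested blocks and random stopping to control drift, their classification of states, and their treatment of bisection as an exact step on perturbed losses.

Our other tools have known origins. Integrating a generating function to get a negative moment goes back to \citet{chao}. The H\"older argument follows the proof by \citet{mironov} of the advanced composition theorem of \citet{dwork}. The scalar inequality for implicit exploration is adapted from \citet{neu}. Multiplicative stability is a familiar property of the log-barrier \citep{foster,weiluo}, and the term $1/\pi(a^\star)$ of its divergence is exploited by \citet{agarwal} and \citet{lee}. Our contribution is the shorter argument built from these tools.

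\section{Problem Setting}\label{sec:setting}

The set $\Sset$ of $S$ states is partitioned into nonempty layers $\Sset_1=\{s_1\},\Sset_2,\dots,\Sset_H$, so $S\ge H$. The set $\Aset$ contains $A\ge2$ actions. Taking action $a$ in a state $s$ leads to the next layer according to an unknown kernel $p(\cdot\mid s,a)$. An episode ends after layer $H$.

\paragraph{Interaction protocol.}
Costs $c^1,\dots,c^K:\Sset\times\Aset\to[0,1]$, with $K\ge2$, are chosen before play begins. In episode $k$ the learner picks a Markov policy $\pi^k$ and runs it from $s_1$. It sees the pairs $(s_h^k,a_h^k)_{h\le H}$ that it visits, together with their costs. The history of the first $k$ episodes is denoted by $\F_k$.

\paragraph{Values, occupancies and regret.}
Let $V^\pi(c)$ be the expected total cost of policy $\pi$ under $c$. Let $\pi^\star$ minimize $V^\pi(\sum_kc^k)$; by dynamic programming we may take it deterministic. The regret is
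\[
\Reg:=\sum_{k=1}^K\bigl(V^{\pi^k}(c^k)-V^{\pi^\star}(c^k)\bigr).
\]
The probabilities that $\pi^k$ and $\pi^\star$ visit $s$ are $q^k(s)$ and $q^\star(s)$. Note that $\sum_sq^\star(s)=H$.

\section{Self-Normalized Policy Optimization}\label{sec:algorithm}

\subsection{The Algorithm}

We recall \alg{} with the parameter values of \citet{levy}. Given $\delta\in(0,1)$, set
\begin{gather*}
J:=\log\frac{64SAK^3}{\delta},\qquad M:=\lceil200J\rceil,\qquad D:=\min\{H,\sqrt{HJ}\},\\
\eta:=\sqrt{\frac{AJ}{12000\,MHDSK}},\qquad \gamma_0:=\sqrt{\frac{HJ}{48\,AMSK}},\qquad a_0:=1000\,\eta HD,\qquad\kappa:=a_0+A\gamma_0 .
\end{gather*}
The initial policy is uniform. If $\kappa>1/4$, it is never changed. Otherwise let $L$ be the largest power of two with $\kappa L\le1/4$.

\paragraph{Periods and blocks.}
Time is cut into periods of $L$ episodes, and $N_j(s)$ counts the visits to $s$ in period $j$. A state is \emph{active} in period $j$ if $j\ge2$ and $N_{j-1}(s)\ge M$. An active state cuts the period into consecutive \emph{blocks}, whose length is the unique power of two $\Lambda$ with
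\begin{equation}\label{eq:length}
ML\le\Lambda N_{j-1}(s)<2ML .
\end{equation}
This $\Lambda$ divides $L$, so any two blocks, of any states, are nested or disjoint. During a block $b$ of length $\Lambda_b$, the state uses one action distribution $\pi_b$. Put
\[
\epsilon_b:=a_0\Lambda_b,\qquad f_b:=1-\epsilon_b,\qquad\gamma_b:=\gamma_0\Lambda_b,\qquad\chi_b(a):=\frac{\pi_b(a)}{\pi_b(a)+\gamma_b}.
\]

\paragraph{The block estimate.}
Let $w^k(s,a):=f_b^2\chi_b(a)$ if episode $k$ lies in a block $b$ of $s$, and $w^k(s,a):=0$ if $s$ is inactive. The discounted returns of episode $k$ are
\[
Y_H^k:=c^k(s_H^k,a_H^k),\qquad Y_h^k:=c^k(s_h^k,a_h^k)+w^k(s_{h+1}^k,a_{h+1}^k)\,Y_{h+1}^k ,
\]
and they lie in $[0,H]$. If $s\in\Sset_h$ receives $N_b$ visits in its block $b$, then, with $0/0:=0$,
\[
\hv_b(a):=\frac{\Lambda_b}{N_b}\sum_{k\in b}\frac{\ind\{s_h^k=s,\,a_h^k=a\}\,Y_h^k}{\pi_b(a)},\qquad \hl_b(a):=f_b\,\chi_b(a)\,\hv_b(a).
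\]

\paragraph{Policy update.}
At the end of $b$, the state moves to the distribution $\pi_b'$ that minimizes $\eta\ip{\pi}{\hl_b}+\sum_a\bigl(\pi(a)/\pi_b(a)-\log\pi(a)\bigr)$. This is a mirror descent step with the log-barrier. The minimizer has full support, so stationarity gives a number $\lambda$ such that
\begin{equation}\label{eq:update}
\frac1{\pi_b'(a)}=\frac1{\pi_b(a)}+\eta\,\ell(a)-\lambda\qquad\text{for all }a,
\end{equation}
with $\ell=\hl_b$. To cover numerical solvers as well, we allow any deterministic rule that returns a full-support distribution satisfying \eqref{eq:update} for some $\lambda$ and some $\ell$ with $\hl_b\le\ell\le\hl_b+1/K$.

\subsection{Regret Guarantee}

\begin{theorem}[\citealp{levy}]\label{thm:main}
In every AMDP of Section~\ref{sec:setting} and for every $\delta\in(0,1)$, with probability at least $1-\delta$ the regret of \alg{} obeys
\[
\Reg\le\frac{4HAJ}{\eta}=O\bigl(H^{3/2}\sqrt{D\,SAK}\,J\bigr)=\tO\bigl(H^{7/4}\sqrt{SAK}\bigr).
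\]
This also holds for an implementation that uses $O(SA)$ memory and $O(HA)$ amortized time per episode.
\end{theorem}

The original proof gives $4HAJ/\eta$ plus two positive terms, so nothing is lost in the constants.

\section{Analysis}\label{sec:analysis}

This section states six lemmas and derives Theorem~\ref{thm:main} from them. The lemmas are proved in Appendices~\ref{app:decomp}--\ref{app:local}. Since $A\gamma_0=\sqrt{250D}\,\eta H$ and $D\ge1$, the parameters satisfy
\begin{equation}\label{eq:params}
2\eta H\le A\gamma_0,\qquad\kappa\le1.1\,a_0,\qquad24\,\kappa MHSK\le2.2\,HAJ/\eta .
\end{equation}
If $\kappa>1/4$, the last inequality and $\Reg\le HK$ already give the regret bound. So assume $\kappa\le1/4$. Then $\kappa L>1/8$, $a_0L\le1/4$ and $\eta HL\le1/4000$. Let $\cK$ consist of the episodes in complete periods other than the first. At most $2L$ episodes lie outside $\cK$.

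We use one consequence of the tower property repeatedly. Suppose that $W_1,\dots,W_n\ge0$ are adapted, and that the mean of each $W_i$ given the past lies between constants $0\le m_i\le m_i'$. Removing the factors from last to first gives
\begin{equation}\label{eq:product}
\prod_im_i\le\E\prod_iW_i\le\prod_im_i' .
\end{equation}

\subsection{Regret Decomposition}

Add an action $\bot$ that ends the episode at no cost. The \emph{stopping policy} $\tpi^k$ plays $a\in\Aset$ with probability $\pi^k(a\mid s)w^k(s,a)$ and plays $\bot$ otherwise. At an inactive state it always stops. In a block $b$ of $s$, the identity $\pi_b(1-\chi_b)=\gamma_b\chi_b$ gives
\begin{equation}\label{eq:stop}
\tpi^k(a\mid s)=f_b^2\pi_b(a)\chi_b(a),\qquad\tpi^k(\bot\mid s)=1-f_b^2+f_b^2\gamma_b\sum_a\chi_b(a)\le2\kappa\Lambda_b .
\end{equation}
Let $U^k(s)$ and $v^k(s,a)$ be the expected costs-to-go of $\tpi^k$ under $c^k$, from $s$ and from $(s,a)$. Both lie in $[0,H]$. The \emph{local regret} of $s$ is
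\[
\Phi^k(s):=U^k(s)-v^k(s,\pi^\star(s)).
\]
It is nonpositive when $s$ is inactive, because then $U^k(s)=0$.

\begin{lemma}[Regret decomposition]\label{lem:decomp}
On every sample path,
\[
\Reg\le2HL+\sum_sq^\star(s)\sum_{k\in\cK}\Phi^k(s)+H\sum_{k\in\cK}\sum_sq^k(s)\,\tpi^k(\bot\mid s).
\]
\end{lemma}

\subsection{Self-Normalization under Drift}

Fix a state $s\in\Sset_h$. Write $a^\star:=\pi^\star(s)$ and $X_k:=\ind\{s_h^k=s\}$, and define the potential
\[
\Psi(\pi):=\frac1{\pi(a^\star)}+\sum_a\log\bigl(A\pi(a)\bigr).
\]
This is the log-barrier divergence between the point mass at $a^\star$ and $\pi$, with its infinite constant removed.

\begin{lemma}[One update]\label{lem:update}
Let $\tau_b:=2\eta H\Lambda_b$. Every update of $s$ satisfies, for all $a$,
\begin{enumerate}[label=(\alph*),nosep]
\item $|\pi_b(a)/\pi_b'(a)-1|\le\tau_b$;
\item $\Psi(\pi_b')-\Psi(\pi_b)\le\eta\bigl(\hl_b(a^\star)+1/K\bigr)-\eta\ip{\pi_b}{\hl_b}/(1+\tau_b)$;
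\item $\pi_b'(a)\ge1/(AK)$.
\end{enumerate}
\end{lemma}

A \emph{window} $I$ is either a block contained in $\cK$ or the union of two consecutive complete periods. Given the history before $I$, there are finitely many \emph{continuations} of positive probability through $I$. For a quantity $g$, let $\underline g$ and $\overline g$ be its minimum and maximum over them. Let $\qlo$ and $\qhi$ be the minimum and maximum of $q^k(s)$ over all continuations and all $k\in I$. All these numbers are determined when $I$ begins.

\begin{lemma}[Drift]\label{lem:drift}
Let $I$ be a window and $\varrho:=a_0|I|/4\le1/8$. Then $\qhi\le e^\varrho\max\{\qlo,1/K\}$. If $I$ is a block, $k\in I$, and $g$ is $U^k(s)$ or $v^k(s,a)$, then also $\overline g\le e^\varrho(\underline g+H/K)$.
\end{lemma}

Call a block $b\subseteq\cK$ of $s$ \emph{good} if $\Lambda_b\qlo\ge J$ for the window $I=b$. Write $\E_b$ for expectation given the history before $b$. The learner's own value is estimated by
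\[
\hU_b:=\sum_af_b^2\pi_b(a)\chi_b(a)\hv_b(a)=f_b\ip{\pi_b}{\hl_b}.
\]

\begin{lemma}[Self-normalization]\label{lem:bias}
If $b$ is good, then on every continuation
\[
e^{-\epsilon_b/2}\,\E_b\hv_b(a^\star)\le\sum_{k\in b}\Bigl(v^k(s,a^\star)+\frac HK\Bigr),\qquad
e^{\epsilon_b/2}\,\E_b\hU_b\ge\sum_{k\in b}\Bigl(U^k(s)-\frac{3H}K\Bigr).
\]
\end{lemma}

The right-hand sides are realized values rather than conditional means. For this reason the local regrets need no concentration argument of their own.

\subsection{Local Regret and Cost of Optimism}

\begin{lemma}[Visit counts]\label{lem:counts}
With probability at least $1-2SKe^{-J}$, every block in $\cK$ of every state is good, and $q^k(s)\,\tpi^k(\bot\mid s)\le24\kappa M$ for all $s$ and all $k\in\cK$.
\end{lemma}

The next lemma is the center of the proof. Its exponent $\eta/A$ is small enough for implicit exploration to apply. The resulting deviation term, $AJ/\eta$, has the order that the range of $\Psi$ costs anyway.

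\begin{lemma}[Supermartingale step]\label{lem:step}
If $b$ is a good block of $s$, then $\E_be^{Z_b}\le1$, where
\[
Z_b:=\frac{\Psi(\pi_b')-\Psi(\pi_b)}A+\frac\eta A\sum_{k\in b}\Bigl(\Phi^k(s)-\frac{5H}K\Bigr).
\]
\end{lemma}

\paragraph{Local regret.}
The blocks of $s$ in a period are fixed when the period begins, and whether a block is good is determined when the block begins. Apply Lemma~\ref{lem:step} and \eqref{eq:product}, first within each period and then across periods. This gives $\E\exp(\sum_{b\text{ good}}Z_b)\le1$. By Markov's inequality, $\sum_{b\text{ good}}Z_b\le J$ except with probability $e^{-J}$.

Since $2SKe^{-J}+Se^{-J}\le\delta$, with probability at least $1-\delta$ this bound holds for all states and the event of Lemma~\ref{lem:counts} occurs. Then all blocks in $\cK$ are good, so the potentials telescope. The initial potential is $A$, and the final one is at least $-A\log K$ by Lemma~\ref{lem:update}(c). Inactive episodes have $\Phi^k(s)\le0$. Hence, using $J\ge3(1+\log K)$,
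\[
\sum_{k\in\cK}\Phi^k(s)\le\frac A\eta\,(J+1+\log K)+5H\le\frac{4AJ}{3\eta}+5H\qquad\text{for every }s.
\]

\paragraph{Conclusion.}
On the same event, Lemmas~\ref{lem:decomp} and~\ref{lem:counts} give
\[
\Reg\le2HL+\frac{4HAJ}{3\eta}+5H^2+24\,\kappa MHSK .
\]
Let $B:=HAJ/\eta=\sqrt{12000MJ}\,H^{3/2}\sqrt{DSAK}$. The first term is at most $1/(2000\eta)\le B/10$. The third is at most $B/10$ because $S\ge H$. The fourth is at most $2.2B$ by \eqref{eq:params}. Thus $\Reg\le4B$, and $M=O(J)$ gives the stated order. Appendix~\ref{app:time} supplies the implementation and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Discussion}

The proof shows that each correction in \alg{} has one job. Implicit exploration makes the exponential of the comparator's estimate linear, and the factors $f_b$ cancel the factors $e^{\pm\epsilon_b/2}$ of Lemma~\ref{lem:bias}. The size of $D$ is dictated by a single inequality, $\cosh(J/D)^H\le e^J$, in the proof of Lemma~\ref{lem:drift}. We do not improve the exponent $7/4$, and we do not treat the separate theorems of \citet{levy} on aggregate feedback and linear AMDPs.

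\section*{Impact Statement}
This work simplifies the proof of a known theorem, and we foresee no direct societal effect.

\appendix

\section{Proof of the Regret Decomposition}\label{app:decomp}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
The episodes outside $\cK$ contribute at most $2HL$. Fix $k\in\cK$. One can run $\tpi^k$ by running $\pi^k$ and, at each pair $(s,a)$, discarding the current and all later costs with probability $1-w^k(s,a)$. The discarded cost is at most $H$, so a union bound over states gives
\[
V^{\pi^k}(c^k)-U^k(s_1)\le H\sum_sq^k(s)\,\tpi^k(\bot\mid s).
\]
Next, $v^k(s,a)=c^k(s,a)+\sum_{s'}p(s'\mid s,a)U^k(s')$, with an empty sum in layer $H$. Hence the values $U^k$ telescope along a trajectory of $\pi^\star$, as in \citet{kakade}:
\[
\sum_sq^\star(s)\Phi^k(s)=U^k(s_1)-V^{\pi^\star}(c^k).
\]
Combine the two displays and sum over $k\in\cK$.
\end{proof}

\section{Log-Barrier Mirror Descent}\label{app:update}

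\begin{proof}[Proof of Lemma~\ref{lem:update}]
Drop the index $b$ and put $x:=\eta\ell\ge0$. Returns lie in $[0,H]$, so $\ip\pi\hl\le H\Lambda$ and $\hl(a)\le H/\gamma_0$. Therefore $\ip\pi x\le\tau$, and $x(a)\le A/2+\eta/K\le A$ by \eqref{eq:params}.

(a) Multiply \eqref{eq:update} by $\pi(a)\pi'(a)$ and sum over $a$:
\begin{equation}\label{eq:lambda}
\lambda\sum_a\pi(a)\pi'(a)=\sum_a\pi(a)\pi'(a)x(a).
\end{equation}
Thus $\lambda\ge0$, and \eqref{eq:update} gives $\pi(a)/\pi'(a)\le1+\pi(a)x(a)\le1+\tau$. For the other direction, let $a'$ maximize $\pi'$. By \eqref{eq:lambda}, $\lambda\pi(a')\pi'(a')\le\tau\pi'(a')$. Since $1/\pi\le1/\pi'+\lambda$ in every coordinate, every $a$ satisfies
\[
\lambda\le\frac\tau{\pi(a')}\le\tau\Bigl(\frac1{\pi'(a)}+\lambda\Bigr),\qquad\text{and so}\qquad\frac{1-\tau}{\pi(a)}\le(1-\tau)\Bigl(\frac1{\pi'(a)}+\lambda\Bigr)\le\frac1{\pi'(a)} .
\]

(b) Multiplying \eqref{eq:update} by $\pi'(a)$ and summing gives the equality in
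\[
\sum_a\log\frac{\pi'(a)}{\pi(a)}\le\sum_a\Bigl(\frac{\pi'(a)}{\pi(a)}-1\Bigr)=\lambda-\ip{\pi'}x .
\]
Add $1/\pi'(a^\star)-1/\pi(a^\star)=x(a^\star)-\lambda$ to obtain $\Psi(\pi')-\Psi(\pi)\le x(a^\star)-\ip{\pi'}x$. Then use $\pi'\ge\pi/(1+\tau)$ and $\hl\le\ell\le\hl+1/K$.

(c) The reciprocal $1/\pi(a)$ starts at $A$. It grows by at most $x(a)\le A$ in each of fewer than $K$ updates.
\end{proof}

\section{Policy Drift}\label{app:drift}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
\emph{One decision.} Consider the updates of any one state that take place between two episodes of $I$. By nesting, they come from disjoint blocks contained in $I$. By Lemma~\ref{lem:update}(a), the update after block $b$ moves each log-probability by at most $2\tau_b=4\eta H\Lambda_b$. So every policy in $I$ is within $4\eta H|I|$ of the first one in this sense. Any two policies in $I$, even on different continuations, therefore agree up to factors $e^{\pm t}$, where $t:=8\eta H|I|\le1/250$.

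If $I$ is a block, the statuses of all states and their parameters $f$ and $\gamma$ are fixed throughout $I$. The quantity $\chi=1/(1+\gamma/\pi)$ then also changes by a factor $e^{\pm t}$. By \eqref{eq:stop}, any two stopping policies in $I$ agree up to factors $e^{\pm2t}$. In both cases, the ratio $r$ of two corresponding nonzero probabilities satisfies $|r-1|\le4t\le\varrho/(2D)$.

\emph{One trajectory.} Let $P$ and $P'$ be the trajectory laws of two such policies, or two such stopping policies, from a common state or pair. Then $dP'/dP=r_1\cdots r_H$, where $r_i$ is the ratio for the decision in layer $i$, or $1$ if there is none. Under $P$, each $r_i$ has mean $1$ given the past. Set $\alpha:=2J/\varrho>1$. Then $r_i^\alpha\le e^{\alpha(r_i-1)}$, and the exponent is centered and bounded by $J/D$ in absolute value. By convexity, the conditional mean of $r_i^\alpha$ is at most $\cosh(J/D)$. So \eqref{eq:product} gives
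\[
\E_P\bigl[(dP'/dP)^\alpha\bigr]\le\cosh(J/D)^H\le\exp\bigl(H\min\{J/D,\,J^2/D^2\}\bigr)\le e^J,
\]
because $D=H$ or $D^2=HJ$. Let $F$ be a function of the trajectory with values in $[0,1]$, and put $m:=\max\{\E_PF,1/K\}\ge e^{-J}$. H\"older's inequality and $F^{\alpha/(\alpha-1)}\le F$ yield
\[
\E_{P'}F\le e^{J/\alpha}\,m^{1-1/\alpha}\le e^{2J/\alpha}\,m=e^\varrho m .
\]
For the first claim, let $F$ indicate a visit to $s$. For the second, use stopping policies started at $s$ or $(s,a)$, and let $F$ be the total cost under $c^k$ divided by $H$. This $F$ is the same on all continuations, since the adversary is oblivious.
\end{proof}

\section{Relative Self-Normalization}\label{app:bias}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Drop the index $b$, and note that $\varrho=\epsilon/4$ for the window $b$. By backward induction on the layer, the mean of $Y_h^k$ given $\F_{k-1}$ and a visit to $(s,a)$ is $v^k(s,a)$. Hence both $\hv(a^\star)$ and $\hU$ have the form
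\[
G=\frac\Lambda N\sum_{k\in b}R_k,\qquad R_k=X_kR_k\ge0,\qquad\E[R_k\mid\F_{k-1}]=q^k(s)\,g_k ,
\]
with $R_k$ determined by $\F_k$. Here $g_k=v^k(s,a^\star)$ in the first case and $g_k=U^k(s)$ in the second. Since $R_k$ vanishes unless $X_k=1$,
\[
\frac{R_k}N=\int_0^1R_k\prod_{i\in b\setminus\{k\}}x^{X_i}\,dx .
\]
The integrand has one factor per episode, and $\E[x^{X_i}\mid\F_{i-1}]=1-(1-x)q^i(s)$. By \eqref{eq:product}, its mean lies between
\[
\qlo\,\underline g_k\bigl(1-(1-x)\qhi\bigr)^{\Lambda-1}\qquad\text{and}\qquad\qhi\,\overline g_k\bigl(1-(1-x)\qlo\bigr)^{\Lambda-1}.
\]
Now $\Lambda\int_0^1(1-(1-x)q)^{\Lambda-1}dx=(1-(1-q)^\Lambda)/q$. Because $b$ is good, $(1-\qhi)^\Lambda\le e^{-J}\le1/K$. Also $\qlo\ge1/K$, so Lemma~\ref{lem:drift} gives $\qhi\le e^\varrho\qlo$. Integrating and summing over $k$, we find
\[
e^{-\varrho}\sum_{k\in b}\Bigl(\underline g_k-\frac HK\Bigr)\le\E_bG\le e^\varrho\sum_{k\in b}\overline g_k .
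\]
On every continuation, Lemma~\ref{lem:drift} gives $\overline g_k\le e^\varrho(g_k+H/K)$ and $\underline g_k\ge e^{-\varrho}g_k-H/K$. Substitute these and use $2e^\varrho\le3$.
\end{proof}

\section{Active and Inactive States}\label{app:counts}

\begin{proof}[Proof of Lemma~\ref{lem:counts}]
Fix $s$ and a complete period $j\ge2$. Take periods $j-1$ and $j$ as the window, and let $N:=N_{j-1}(s)$. Given the past, $e^{X_k}$ has mean at most $e^{2\qhi}$, and $e^{-X_k}$ has mean at most $e^{-\qlo/2}$. By \eqref{eq:product} and Markov's inequality, except with probability $2e^{-J}$,
\[
\tfrac12L\qlo-J\le N\le2L\qhi+J .
\]
Lemma~\ref{lem:drift} gives $L\qhi\le1.2(L\qlo+1)$. Together with $M\ge200J$, this implies
\[
L\qhi\le1.2(2N+2J+1)\le3\max\{N,M\},\qquad N\le2.4\,L\qlo+M/5 .
\]
If $s$ is inactive in period $j$, then $N<M$, so $\qhi\le3M/L\le24\kappa M$.

If $s$ is active, then $N\ge M$, so $N/3\le L\qlo\le L\qhi\le3N$. By \eqref{eq:length}, its block length satisfies $\Lambda\qlo\ge M/3\ge J$ and $\Lambda\qhi\le6M$. Restricting to a block of period $j$ and conditioning on more history can only increase $\qlo$, so all these blocks are good. By \eqref{eq:stop}, $q^k(s)\tpi^k(\bot\mid s)\le12\kappa M$ throughout the period.

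A union bound over at most $SK$ pairs $(s,j)$ finishes the proof.
\end{proof}

\section{Local Regret of Each State}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Drop the index $b$ and set $\theta:=\eta/A$. We exponentiate the two loss terms of Lemma~\ref{lem:update}(b).

\emph{Comparator.} Let $y:=\theta f\pi(a^\star)\hv(a^\star)$. By \eqref{eq:params}, $y\le\theta H\Lambda\le\gamma$. Hence
\[
\theta\hl(a^\star)=\frac y{\pi(a^\star)+\gamma}\le\frac y{\pi(a^\star)+y}\le\log\Bigl(1+\frac y{\pi(a^\star)}\Bigr)\le\log\bigl(1+\theta e^{-\epsilon/2}\hv(a^\star)\bigr).
\]

\emph{Learner.} Let $z:=\theta\ip\pi\hl/(1+\tau)\in[0,\tau]$. Since $\tau\le\epsilon/4$, we have $f(1+\tau)^2\le e^{-\epsilon/2}$. Hence
\[
e^{-z}\le1-\frac z{1+z}\le1-\frac{\theta\hU}{f(1+\tau)^2}\le1-\theta e^{\epsilon/2}\hU .
\]

Multiply the two bounds and drop the nonpositive cross term. Lemma~\ref{lem:update}(b) becomes
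\[
\exp\Bigl(\frac{\Psi(\pi')-\Psi(\pi)}A\Bigr)\le e^{\theta/K}\Bigl(1+\theta e^{-\epsilon/2}\hv(a^\star)-\theta e^{\epsilon/2}\hU\Bigr).
\]
The conditional mean of the right side is at most $e^{\theta/K-\theta\mu}$, where $\mu:=e^{\epsilon/2}\E_b\hU-e^{-\epsilon/2}\E_b\hv(a^\star)$ is determined before the block. By Lemma~\ref{lem:bias}, $\sum_{k\in b}(\Phi^k(s)-5H/K)\le\mu-1/K$ on every continuation. Therefore $\E_be^{Z_b}\le1$.
\end{proof}

\section{Computational Complexity}\label{app:time}

As in \citet{levy}, we count arithmetic operations and solve each update by bisection.

\paragraph{One update.}
Let $d_t(a):=1/\pi_b(a)+\eta\hl_b(a)-t$, and let $\lambda^\star$ be the multiplier of the exact update. By \eqref{eq:lambda}, $\lambda^\star\in[0,A]$. We have $t\le\lambda^\star$ exactly when all $d_t(a)$ are positive and $\sigma_t:=\sum_a1/d_t(a)\le1$. Set $\zeta:=\eta/(2AK^2)$. In $O(\log(A/\zeta))=O(J)$ such tests, bisection finds $t\ge0$ with $\lambda^\star-\zeta\le t\le\lambda^\star$. Return $\pi_b'(a):=1/(\sigma_td_t(a))$.

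Since $d_{\lambda^\star}\ge1$, we have $d_t\le(1+\zeta)d_{\lambda^\star}$, so $1-\zeta\le\sigma_t\le1$. Also $d_t\le2AK$, by Lemma~\ref{lem:update}(c) for the earlier updates. Thus $d_t(a)-\eta/K\le1/\pi_b'(a)\le d_t(a)$. This is \eqref{eq:update} with $\lambda=t+\eta/K$ and some $\ell$ between $\hl_b$ and $\hl_b+1/K$. The analysis above therefore applies unchanged, at a cost of $O(AJ)$ operations per update.

\paragraph{Total cost.}
Each state stores $O(A)$ numbers, initialized on its first visit. Playing an episode and computing its returns takes $O(HA)$ time. At the start of period $j$ we scan only the at most $HL$ states visited in period $j-1$. We stamp the active ones with $j$ and place them in one list per block length. After episode $k$ we update the states in the lists whose block length divides $k$. By \eqref{eq:length}, period $j$ has at most $\sum_sN_{j-1}(s)/M=HL/M$ updates. They cost $O(HAL)$ in total, which we charge to the $L$ episodes of period $j-1$. This gives $O(SA)$ memory and $O(HA)$ amortized time per episode.\qed

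\end{document}
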